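# A capacity criterion for a split equality fixed point and null point algorithm with endpoint step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eslamian, Azarmi and Zamani Eskandani proved strong convergence of an anchored algorithm for split equality problems with demiclosed quasi-nonexpansive mappings and inverse strongly monotone operators. They keep the weight of the identity away from zero and every forward step away from its upper endpoint. We allow arbitrary identity weights and steps equal to the endpoint. We retain the positive lower bounds on the steps and the other weights, and a safety margin in the coupling step. In this setting we determine exactly which anchor sequences give strong convergence to the nearest solution for all data.

For interior steps the criterion involves pairs of consecutive identity weights. One step in each of the two spaces may equal its endpoint, but two may not. The criterion then consists of Halpern's conditions, an exponential sum condition and a capacity condition. Because of the last one, some parameters give convergence in all finite-dimensional spaces but fail to give even weak convergence in $\ell^2$.

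**Key Words and Phrases:** Split equality problem, quasi-nonexpansive mapping, inverse strongly monotone mapping, endpoint step size, capacity.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 47H05, 65J15.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces and let $A:H_1\to H_3$, $B:H_2\to H_3$ be bounded and linear. Moudafi's split equality fixed point problem [16], an extension of the split feasibility problem [5], asks for fixed points $x,y$ of two given mappings such that $Ax=By$. Zhao [23] treated quasi-nonexpansive mappings with a self-adaptive step.

Eslamian, Azarmi and Zamani Eskandani [6] added null point constraints. For $1\le i\le m$, let $T_i$ on $H_1$ and $S_i$ on $H_2$ be quasi-nonexpansive, with $I-T_i$ and $I-S_i$ demiclosed at zero. Let $F_i$ on $H_1$ and $G_i$ on $H_2$ be inverse strongly monotone with constants $\kappa_i$ and $\iota_i$. Assume that
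$$\Omega=\Big\{(x,y):x\in\bigcap_i(\operatorname{Fix}T_i\cap F_i^{-1}(0)),\ y\in\bigcap_i(\operatorname{Fix}S_i\cap G_i^{-1}(0)),\ Ax=By\Big\}\ne\emptyset .$$
With anchors $\vartheta,\upsilon$, their algorithm reads
$$\begin{cases}
r_n=Ax_n-By_n,\qquad z_n=x_n-\gamma_nA^*r_n,\qquad w_n=y_n+\gamma_nB^*r_n,\\[2pt]
x_{n+1}=\beta_n\vartheta+(1-\beta_n)(I-\lambda_n^{(m)}F_m)\cdots(I-\lambda_n^{(1)}F_1)\big(\alpha_n^{(0)}z_n+\sum_{i=1}^m\alpha_n^{(i)}T_iz_n\big),\\[2pt]
y_{n+1}=\beta_n\upsilon+(1-\beta_n)(I-\mu_n^{(m)}G_m)\cdots(I-\mu_n^{(1)}G_1)\big(\alpha_n^{(0)}w_n+\sum_{i=1}^m\alpha_n^{(i)}S_iw_n\big).
\end{cases}\tag{1.1}$$
Theorem 3.1 of [6] gives strong convergence for self-adaptive $\gamma_n$ under three hypotheses: $\beta_n\to0$ with $\sum\beta_n=\infty$; $\liminf\alpha_n^{(0)}\alpha_n^{(i)}>0$; and steps in compact subintervals of $(0,2\kappa_i)$ and $(0,2\iota_i)$.

Two techniques are customary for such anchored iterations, which go back to Halpern [8]. For a nonexpansive mapping, Wittmann [21] and Xu [22] compare consecutive iterates under a regularity assumption on $\beta_n$. Some assumption beyond Halpern's is needed there [20]. For strictly relaxed mappings none is needed [19], and Maingé's technique [15], used in [6], handles strictly relaxed quasi-nonexpansive mappings as well. Among later papers, Jim and Igbokwe [9] treat Lipschitz quasi-pseudocontractive mappings by another algorithm. Sulaver [18] finds sharp thresholds for parameters tending to zero in split viscosity iterations, but keeps the relaxation of a demicontractive mapping away from its upper limit.

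The endpoint step $2\kappa_i$ is natural: for a single operator it gives the anchored method with the optimal residual bound [14, 17]. In (1.1), however, neither technique applies to it, even for $\beta_n=1/(n+2)$. The endpoint step need not decrease the distance to a solution, and the mappings $T_i$ need not be continuous.

In this paper we give necessary and sufficient conditions for convergence of (1.1) when $\alpha_n^{(0)}$ is arbitrary and each step sequence is either interior or equal to its endpoint. The remaining assumptions are (S1)–(S3) in Section 3. One of the conditions is the spectral condition familiar from weighted mean ergodic theorems [11], which plane rotations force. Our main point is that this condition does not decide the question. A quasi-nonexpansive mapping and an endpoint step together create a further, nonlinear obstruction, and a capacity measures it exactly.

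The averaging in the proof is in the spirit of Baillon [1], and the use of windows resembles that of Kushner and Clark [13]. The mapping in Lemma 2.6 was suggested by the order-preserving nonexpansive operators of Krengel and Lin [12].

## 2. Preliminaries and lemmas

A mapping $T$ on a real Hilbert space is *quasi-nonexpansive* if $\operatorname{Fix}T\neq\emptyset$ and $\|Tx-v\|\le\|x-v\|$ for all $x$ and all $v\in\operatorname{Fix}T$. We call $T$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. A mapping $F$ is *$\kappa$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2$ for all $x,y$. We write $P_C$ for the metric projection and $\mathbb T$ for the unit circle.

**Lemma 2.1** ([2]). *A mapping $F$ is $\kappa$-inverse strongly monotone if and only if $I-2\kappa F$ is nonexpansive. Nonexpansive mappings are demiclosed. The fixed point set of a quasi-nonexpansive mapping is closed and convex. For convex weights $t_i$,*
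$$\Big\|\sum_i t_iv_i\Big\|^2=\sum_i t_i\|v_i\|^2-\sum_{i<j}t_it_j\|v_i-v_j\|^2.\tag{2.1}$$

**Lemma 2.2.** (i) (Kirszbraun; see [7].) *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

(ii) (Herglotz; see [10].) *Every positive semidefinite function on $\mathbb Z$ has the form $j\mapsto\int_{\mathbb T}\zeta^j\,d\nu$ for a finite positive measure $\nu$.*

Fix $\beta_n\in(0,1)$ and $a_n\in[0,1]$. In the application, $a_n=\alpha_n^{(0)}$. Intervals of indices consist of integers. A set of integers is *$g$-separated* if distinct elements differ by at least $g$.

**Definition 2.3.** Put $\beta(E)=\sum_{n\in E}\beta_n$. A *sequence of windows* is a sequence of finite intervals $W_r$ with $\min W_r\to\infty$ and $\beta(W_r)\le1$. For an interval $J$ and a set $E=\{s_0<\dots<s_d\}$, put
$$c(J)=\Big(\sum_{n\in J}\frac1{a_n}\Big)^{-1},\qquad \operatorname{cap}(E)=\sum_{l=1}^d c\big((s_{l-1},s_l]\big),$$
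where $c(J)=0$ if some $a_n$, $n\in J$, vanishes. We call the intervals $(s_{l-1},s_l]$ the *gaps* of $E$. In the following conditions, $(W_r)$ is an arbitrary sequence of windows and $E_r\subset W_r$ are arbitrary subsets.

- **(C1)** $\beta_n\to0$ and $\sum\beta_n=\infty$.
- **(C2)** If $\sup_r\sum_{s\in E_r}(a_s+a_{s+1})<\infty$, then $\beta(E_r)\to0$.
- **(C3)** $\sum_{n\in W_r}\beta_n\zeta^n\to0$ for each $\zeta\in\mathbb T\setminus\{1\}$.
- **(C4)** If $\sup_r\operatorname{cap}(E_r)<\infty$, then $\beta(E_r)\to0$.

The Cauchy–Schwarz inequality and the definition give
$$c(J)=\min\Big\{\sum_Ja_nh_n^2:h_n\ge0,\ \sum_Jh_n=1\Big\},\qquad c(J)\le\min_Ja_n\le|J|\,c(J).\tag{2.2}$$
Passing to a subset of $E$ does not increase its capacity. If $\inf a_n>0$, the capacity is comparable to $\sum_l(s_l-s_{l-1})^{-1}$.

**Lemma 2.4.** *Assume (C1). Let $t_n\ge0$ and $t_{n+1}\le(1-\beta_n)t_n+\beta_nb_n$. If $\limsup_r\sum_{W_r}\beta_nb_n\le0$ for every sequence of windows, then $t_n\to0$.*

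*Proof.* Fix $\delta>0$. Beyond some index, $\beta_n\le1/2$ and $\sum_J\beta_nb_n\le\delta$ for every interval with $\beta(J)\le1$. Any interval $J=[h,l]$ beyond this index splits into at most $1+2\beta(J)$ such intervals. If $t_n>3\delta$ on $J$, it follows that
$$t_{l+1}\le t_h+\delta-\delta\beta(J).$$
Hence $t_n\le3\delta$ infinitely often. For large $n$, $t_n\le3\delta$ implies $t_{n+1}\le4\delta$. Thus $\limsup t_n\le5\delta$. ∎

The next lemma turns a prescribed trajectory into a quasi-nonexpansive mapping.

**Lemma 2.5.** *Assume (C1). Let $C\ni0$ be closed and convex in $H$, let $N$ be nonexpansive on $H$ with $N0=0$, and suppose that*
$$x_{n+1}=\beta_nu+(1-\beta_n)N\big(a_nx_n+(1-a_n)\hat x_n\big),\tag{2.3}$$
*where*

(i) *$\|\hat x_n-v\|\le\|x_n-v\|$ for all $v\in C$;*

(ii) *every weak limit of a subsequence of $(x_n)$ along which $x_n-\hat x_n\to0$ belongs to $C$.*

*Then there are numbers $t_n\to0$ and a demiclosed quasi-nonexpansive mapping $T$ on $H\oplus\mathbb R$, with $\operatorname{Fix}T=C\times\{0\}$, such that $\tilde x_n=(x_n,t_n)$ satisfies*
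$$\tilde x_{n+1}=\beta_n(u,0)+(1-\beta_n)(N\times I)\big(a_n\tilde x_n+(1-a_n)T\tilde x_n\big).$$

*Proof.* Let $t_0=1$ and $t_{n+1}=\frac12(1-\beta_n)(1+a_n)t_n$. These numbers are positive and decrease strictly to $0$. Set $T\tilde x_n=(\hat x_n,t_n/2)$, and set $T=P_{C\times\{0\}}$ at all other points. Only demiclosedness needs checking.

Consider a weakly convergent sequence whose residuals tend to zero. It cannot repeat a point $\tilde x_n$ infinitely often. So it has a subsequence avoiding all the $\tilde x_n$, or a subsequence $\tilde x_{n_k}$ with $n_k\to\infty$. Its limit lies in $C\times\{0\}$, by the definition of $T$ in the first case and by (ii) in the second. ∎

Let $(\theta_j)_{j\in\mathbb Z}$ be strictly increasing and concave, with $\theta_j=j$ for $j\le1$ and $\theta_j\to\infty$ as $j\to\infty$. Put $D_j=[\theta_j,\theta_j+1)\subset\mathbb R$. For finitely supported $b:\mathbb Z\to[0,\infty)$, let
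$$\Phi(b)=\max_jb_j1_{D_j}\in L^2(\mathbb R),\qquad b^+_j=b_{j-1}.$$
Under the shift $b\mapsto b^+$ the intervals crowd together and norm is lost. The next lemma stores the lost norm in a second component without destroying nonexpansiveness.

**Lemma 2.6.** *There is a positively homogeneous mapping $b\mapsto\Psi(b)\in L^2(\mathbb R)$ with the following properties.*

(i) *$\|\Phi(b^+)-\Phi(\tilde b^+)\|^2+\|\Psi(b)-\Psi(\tilde b)\|^2\le\|\Phi(b)-\Phi(\tilde b)\|^2$, with equality for $\tilde b=0$.*

(ii) *Suppose that the arrays $b^n$ are uniformly bounded and that, for all $t,g>0$, the set $\{b^n>t\}$ is $g$-separated for large $n$. Then $\Psi(b^n)\to0$.*

*Proof.* For finite $E\subset\mathbb Z$, put $D(E)=\bigcup_{j\in E}D_j$ and $\ell(E)=|D(E)|-|D(E+1)|$, where the bars denote Lebesgue measure. Add to $E$ a point whose $\theta$-distances to its two neighbours are $s,t\in(0,\infty]$. This increases $|D(E)|$ by
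$$(\min\{s,1\}+\min\{t,1\}-1)_+.$$
By concavity, the shift does not increase $s$ or $t$. Hence $\ell$ is nondecreasing under inclusion, and $\ell(\emptyset)=0$.

Let $D'(E)=D(E+1)\sqcup[0,\ell(E))$, a subset of two disjoint copies of $\mathbb R$. This set increases with $E$ and has the same measure as $D(E)$. Therefore
$$|D'(E)\cup D'(\tilde E)|\le|D'(E\cup\tilde E)|=|D(E)\cup D(\tilde E)|.$$
It follows that $|D'(E)\cap D'(\tilde E)|\ge|D(E)\cap D(\tilde E)|$, with equality for nested $E,\tilde E$. Define $\Psi(b)=\int_0^\infty1_{[0,\ell(\{b>t\}))}\,dt$. Then
$$\Phi(b)=\int_0^\infty1_{D(\{b>t\})}\,dt,\qquad(\Phi(b^+),\Psi(b))=\int_0^\infty1_{D'(\{b>t\})}\,dt .$$
So the passage from $\Phi(b)$ to $(\Phi(b^+),\Psi(b))$ preserves norms and does not decrease inner products. This proves (i).

Put $v_j=\theta_{j+1}-\theta_j$. A pair $i<j$ of consecutive elements of $E$ contributes
$$\min\{\theta_j-\theta_i,1\}-\min\{\theta_{j+1}-\theta_{i+1},1\}\le v_i-v_j$$
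to $\ell(E)$. In particular $\ell\le1$. The contribution vanishes unless $\theta_{j+1}-\theta_{i+1}<1$. If $j-i\ge g$, this forces $i\ge i(g)$, where $i(g)\to\infty$ because $\theta$ is concave and unbounded above. Thus $\ell(E)\le v_{i(g)}-\lim_{j\to\infty} v_j$ for $g$-separated $E$, and this bound tends to $0$. Now (ii) follows from $\|\Psi(b)\|\le\int_0^\infty\ell(\{b>t\})^{1/2}dt$ by dominated convergence. ∎

## 3. Main results

We make the following standing assumptions.

**(S1)** $\beta_n\in(0,1)$, $\alpha_n^{(i)}\ge0$, $\sum_{i=0}^m\alpha_n^{(i)}=1$, and $\liminf_n\alpha_n^{(i)}>0$ for $1\le i\le m$. No positive lower bound is imposed on $a_n:=\alpha_n^{(0)}$.

**(S2)** For some $\varepsilon>0$, whenever $r_n\ne0$,
$$\varepsilon\le\gamma_n\le\frac{(2-\varepsilon)\|r_n\|^2}{\|A^*r_n\|^2+\|B^*r_n\|^2}.$$

**(S3)** Each of the $2m$ step sequences is designated *interior* or *marked*. An interior sequence lies in a compact subinterval of $(0,2\kappa_i)$, respectively $(0,2\iota_i)$. A marked sequence equals $2\kappa_i\tau_n$, respectively $2\iota_i\tau_n$, for one common sequence $\tau_n\in[\tau,1]$, where $\tau>0$.

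Count the marked sequences among the $\lambda^{(i)}$ and among the $\mu^{(i)}$, and let $m^*$ be the larger count. Call the parameters *admissible* if (1.1) converges strongly to $P_\Omega(\vartheta,\upsilon)$ for all spaces and operators as in Section 1 with the given constants $\kappa_i,\iota_i$, all anchors and initial points, and all $\gamma_n$ satisfying (S2).

**Theorem 3.1.** *Assume (S1)–(S3).*

(a) *If $m^*=0$, the parameters are admissible if and only if (C1) and (C2) hold.*

(b) *If $m^*=1$ and (C1), (C3), (C4) hold, the parameters are admissible. For endpoint steps, that is, for $\tau_n\equiv1$, these three conditions are also necessary.*

(c) *If $m^*\ge2$ and $\tau_n\equiv1$, the parameters are never admissible.*

### Proof of sufficiency

**Step 1. Basic estimates.** Work in $H_1\times H_2$, with $p_n=(x_n,y_n)$, $u=(\vartheta,\upsilon)$ and $L(x,y)=Ax-By$. Translate so that $P_\Omega u=0$. Then $\langle u,v\rangle\le0$ for $v\in\Omega$.

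Let $N=N_1\times N_2$, where $N_1=I-2\kappa_iF_i$ for the marked index $i$, or $N_1=I$ if there is none, and $N_2$ is defined likewise. Let $C$ be the closed convex set defined by all the constraints in $\Omega$ except the marked ones. Thus $\Omega=C\cap\operatorname{Fix}N$. Steps in different spaces commute, so an iteration can be arranged as
$$p_n\longmapsto p_n'\longmapsto p_n''=(1-\tau_n)p_n'+\tau_nNp_n'\longmapsto\bar p_n,\qquad p_{n+1}=\beta_nu+(1-\beta_n)\bar p_n .$$
The first arrow consists of the coupling step, the averaging step with the $T_i\times S_i$, and some interior forward steps. The third arrow consists of the remaining interior forward steps.

Let $\sigma_n=\max_i\|(T_iz_n,S_iw_n)-(z_n,w_n)\|$. This bounds the length of the averaging step. Let $\rho_n$ be the sum of $\|r_n\|$, $\|p_n''-Np_n'\|$, and the lengths of the coupling step and the interior forward steps.

The individual steps decrease the squared distance to any point of $C$ as follows.

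- The coupling step decreases it by at least $\varepsilon\gamma_n\|r_n\|^2$, and its squared length is at most $2\gamma_n\|r_n\|^2$.
- The averaging step decreases it by at least $a_n\sigma_n^2\min_{i\ge1}\alpha_n^{(i)}$, by (2.1).
- An interior step has the form $v\mapsto(1-t)v+tN'v$ with $N'$ nonexpansive, and decreases it by at least $t(1-t)\|v-N'v\|^2$.

The last estimate also holds for the marked step and points of $\Omega$. Hence all iterates and intermediate points have norm at most $M=\max\{\|p_0\|,\|u\|\}$, and $\|p_{n+1}-\bar p_n\|\le2M\beta_n$. Put $\Delta_n=\|p_n\|^2-\|\bar p_n\|^2\ge0$. For some constant $K$, all large $n$ and all intervals $J$,
$$a_n\sigma_n^2+\rho_n^2\le K\Delta_n,\qquad \Delta(J):=\sum_J\Delta_n\le M^2+4M^2\beta(J).\tag{3.1}$$

For $f\in\Omega$ we have $\|p_{n+1}-f\|\le\|p_n-f\|+2M\beta_n$. The bounded sequence $\|p_n-f\|$ therefore has total variation $O(1+\beta(J))$ on $J$. Applying this to $f$ and to $0$ gives
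$$V_f(J):=\sum_J|\langle p_{n+1}-p_n,f\rangle|=O(1+\beta(J)).\tag{3.2}$$

**Step 2. Reduction to averages.** We have
$$\|p_{n+1}\|^2\le(1-\beta_n)\|p_n\|^2+2\beta_n\langle u,p_{n+1}\rangle .$$
By Lemma 2.4 it suffices to show that $\limsup_r\sum_{W_r}\beta_n\langle u,p_{n+1}\rangle\le0$ for a given sequence of windows. Pass to a subsequence realizing the upper limit along which $\beta(W_r)$ converges. We may assume that $\lim\beta(W_r)>0$, since otherwise there is nothing to prove.

Write $\operatorname{Av}_rd_n=\beta(W_r)^{-1}\sum_{W_r}\beta_nd_n$. By a diagonal argument we may assume that
$$\operatorname{Av}_rp_{n+j}\rightharpoonup q_j,\qquad\operatorname{Av}_r\langle p_{n+i},p_{n+j}\rangle\to\Gamma(i,j)\qquad(i,j\ge0).$$
It now suffices to prove that $q_1\in\Omega$. Since $\beta_n\to0$, (3.1) gives $\operatorname{Av}_r\rho_{n+j}\to0$ for each $j\in\mathbb Z$.

We use the following observation.

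(∗) *Let $d_n\ge0$ and $\operatorname{Av}_rd_n\to0$. If all weak limits of $p_{n+j}$ along subsequences with $d_n\to0$ lie in $C$, then $q_j\in C$.*

Indeed, put $v=P_Cq_j$. The functional $\langle q_j-v,\cdot-v\rangle$ is nonpositive on $C$. By weak compactness, for each $\delta>0$ there is $K_\delta$ such that $\langle q_j-v,p_{n+j}-v\rangle\le\delta+K_\delta d_n$ for large $n$. Averaging yields $\|q_j-v\|^2\le\delta$.

**Step 3. Sufficiency in (a).** Here $C=\Omega$. By (3.1), the sums of $a_n+a_{n+1}$ over
$$\{n\in W_r:\min(\sigma_n,\sigma_{n+1})\ge\delta\}$$
are bounded in $r$ for each $\delta>0$. So (C2) gives $\operatorname{Av}_rd_n\to0$ for $d_n=\rho_n+\rho_{n+1}+\min(\sigma_n,\sigma_{n+1})$.

Suppose that $d_n\to0$ and $p_{n+1}\rightharpoonup p$ along a subsequence. Then $Lp=0$. The forward steps of iteration $n$ have vanishing residuals and are taken at distance $o(1)$ from $p_{n+1}$. The same holds for the averaging step of iteration $n$ or $n+1$, whichever has the smaller $\sigma$. Demiclosedness gives $p\in\Omega$, and (∗) gives $q_1\in\Omega$.

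From now on $m^*=1$, and (C1), (C3), (C4) hold.

**Step 4. All $q_j$ lie in $C$.** Fix $j\in\mathbb Z$ and $\delta>0$. By (3.1), the sums of $a_{n+j}$ over $\{n\in W_r:\sigma_{n+j}\ge\delta\}$ are bounded. Split this set into residue classes modulo $|j|+1$. A gap $(s,s']$ of a class contains $s+j$ if $j\ge1$, and $s'+j$ if $j\le0$. By (2.2) the classes have bounded capacity, so (C4) gives $\operatorname{Av}_r\sigma_{n+j}\to0$.

Suppose that $\rho_{n-1}+\rho_n+\sigma_n\to0$ along a subsequence. Consider the steps after the marked one in iteration $n-1$ and those before it in iteration $n$. They have vanishing residuals and are taken at distance $o(1)$ from $p_n$. Hence weak limits of $p_n$ along this subsequence lie in $C$. By (∗), $q_j\in C$ for every $j\ge0$.

Put $e_n=\|p_{n+1}-Np_n\|$. Then $e_n\le2M$ and $e_n\le2M\beta_n+\rho_n+\sigma_n$. Therefore
$$\operatorname{Av}_re_{n+j}\to0\quad(j\in\mathbb Z),\qquad\sup_r\sum_{W_r}a_ne_n^2<\infty.\tag{3.3}$$

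**Step 5. $\Gamma$ is shift invariant.** Fix $i,j\ge0$ and let $d_n=\|p_{n+i}-p_{n+j}\|$. We claim that
$$\operatorname{Av}_r|d_{n+1}-d_n|\to0.\tag{3.4}$$
Since $d_{n+1}\le d_n+e_{n+i}+e_{n+j}$, the increases are controlled by (3.3).

For the decreases, fix $\delta>0$ and list the indices $n\in W_r$ with $d_{n+1}\le d_n-\delta$ as $n_1<n_2<\cdots$. With $J=(n_k,n_{k+l}]$,
$$-2M\le d_{n_{k+l}}-d_{n_k}\le-l\delta+2\sum_Je_n+2M(i+j+2).$$
Choose $l$, independently of $r$ and $k$, so large that this forces $\sum_Je_n\ge1$. By (2.2), $c(J)\le\sum_Ja_ne_n^2$. Hence each of the $l$ sets $\{n_k,n_{k+l},n_{k+2l},\dots\}$, $1\le k\le l$, has capacity bounded in $r$. By (C4), their total $\beta$-mass tends to zero. This proves (3.4).

By (3.1), $\Gamma(j,j)$ does not depend on $j$. Together with (3.4), this gives $\Gamma(i+1,j+1)=\Gamma(i,j)$. Since $\Gamma$ is positive semidefinite, $\Gamma(i,j)=\int\zeta^{i-j}d\nu$ for a positive measure with $\nu(\mathbb T)\le M^2$.

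**Step 6. A solution $f$.** For a real polynomial $\pi=\sum c_j\zeta^j$, put $Y(\pi)=\sum c_jq_j$. Jensen's inequality and weak lower semicontinuity give
$$\|Y(\pi)\|\le\|\pi\|_\nu,\tag{3.5}$$
where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. Let $\mathcal P$ be the set of polynomials with nonnegative coefficients summing to $1$. For $\pi\in\mathcal P$ we have $Y(\pi)\in C$ and $\|Y(\pi)\|\le M$.

For any point $w$ we have $\|p_{n+j+1}-Nw\|\le\|p_{n+j}-w\|+e_{n+j}$. Square this inequality, average, pass to the limit, and take convex combinations in $j$. The result is
$$\|Nw\|^2-2\langle Nw,Y(\zeta\pi)\rangle\le\|w\|^2-2\langle w,Y(\pi)\rangle\qquad(\pi\in\mathcal P).\tag{3.6}$$

Call a sequence $\pi_k\in\mathcal P$ *null* if it tends to zero pointwise on $\mathbb T\setminus\{1\}$. The Cesàro means are an example. Every null sequence tends to $1_{\{1\}}$ in $L^2(\nu)$. By (3.5), there is one vector $f\in C$ such that $Y(\pi_k)\to f$ in norm for every null sequence. Taking $w=f$ and $\pi=\pi_k$ in (3.6) and letting $k\to\infty$ gives $\|Nf-f\|^2\le0$. Thus $f\in\Omega$.

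By (3.2), $\langle q_j,f\rangle$ does not depend on $j$. Hence
$$\langle q_1,f\rangle=\|f\|^2.\tag{3.7}$$

**Step 7. $q_1=f$.** Put $\chi_n(\zeta)=1-\tau_n+\tau_n\zeta$. On $\mathbb T$ we have $1-|\chi_n|^2=\tau_n(1-\tau_n)|1-\zeta|^2$. We first show that, for $\pi\in\mathcal P$,
$$\langle p_n,Y(\pi)\rangle\le\langle p_{n+1},Y(\chi_n\pi)\rangle+\tfrac12\Delta_n+2M^2\beta_n+\sqrt{\Delta_n\big(\|\pi\|_\nu^2-\|\chi_n\pi\|_\nu^2\big)}.\tag{3.8}$$

Write $v=Y(\pi)$, $v^+=Y(\zeta\pi)$ and $v''=Y(\chi_n\pi)$. As $v,v''\in C$, we have $\|p_n'-v\|\le\|p_n-v\|$ and $\|\bar p_n-v''\|\le\|p_n''-v''\|$. So along the first and third arrows the relevant inner product drops by at most half the drop in squared norm.

For the middle arrow we use the identities
$$\begin{aligned}\langle p_n'',v''\rangle&=(1-\tau_n)\langle p_n',v\rangle+\tau_n\langle Np_n',v^+\rangle-\tau_n(1-\tau_n)\langle p_n'-Np_n',v-v^+\rangle,\\
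\|p_n'\|^2-\|p_n''\|^2&=\tau_n(\|p_n'\|^2-\|Np_n'\|^2)+\tau_n(1-\tau_n)\|p_n'-Np_n'\|^2 .\end{aligned}$$
Both terms on the right of the second identity are nonnegative. By (3.6), the first two terms on the right of the first identity add up to at least $\langle p_n',v\rangle-\frac12(\|p_n'\|^2-\|p_n''\|^2)$. By (3.5), the third is bounded in modulus by the square root in (3.8). Finally, the anchor step changes the inner product by at most $2M^2\beta_n$. This proves (3.8).

Fix an integer $R\geq1$ and split $W_r$ into $R$ consecutive intervals $J$, each with $\beta(J)/\beta(W_r)\to1/R$. For one of them let $l=\max J$, and put
$$\pi_n=\zeta\chi_{n+1}\cdots\chi_l\quad(n\in J),\qquad\pi_J=\beta(J)^{-1}\sum_J\beta_n\pi_n .$$

As $r\to\infty$, the polynomials $\pi_J$ form a null sequence. To see this, fix $\zeta\in\mathbb T\setminus\{1\}$ and write $\pi_n(\zeta)=\zeta^{l+1-n}g_n$. Then $|g_n|\le1$ and
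$$|g_n-g_{n-1}|=(1-\tau_n)|1-\zeta||g_n|,\qquad|g_n|-|g_{n-1}|\ge\tfrac12\tau(1-\tau_n)|1-\zeta|^2|g_n|.$$
So $(g_n)$ has total variation at most $2/(\tau|1-\zeta|)$. Summation by parts and (C3), applied to $\bar\zeta$ and subintervals of $J$, give $\pi_J(\zeta)\to0$.

Now iterate (3.8) from time $n+1$ to time $l+1$, starting with $\pi=\zeta$. By the Cauchy–Schwarz inequality, the square roots add up to at most $M\sqrt{\Delta(J)}$. Hence, for $n\in J$,
$$\langle p_{n+1},q_1-f\rangle\le\langle p_{l+1},Y(\pi_n)-f\rangle+\tfrac12\Delta(J)+2M^2\beta(J)+M\sqrt{\Delta(J)}+V_f(J).$$
Average over $W_r$ and let $r\to\infty$. The first term on the right disappears because $Y(\pi_J)\to f$. By (3.1) and (3.2), the others contribute $O(R^{-1/2})$. Since $R$ is arbitrary, $\langle q_1,q_1-f\rangle\le0$. With (3.7), this gives $q_1=f\in\Omega$. ∎

### Proof of necessity and of (c)

By symmetry, suppose that $m^*$ is attained in $H_1$. Take $H_2=H_3=\{0\}$, all $T_i$ equal to one mapping $T$, and $F_i=0$ unless stated otherwise.

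**Step 8. Elementary obstructions.** For (c), take $H_1=\mathbb R$, $T=I$, and $F_i=I/\kappa_i$ for two marked indices. The two steps are both $-I$ and cancel. With $x_0=\vartheta=1$ we get $x_n\equiv1$, whereas the only solution is $0$.

Condition (C1) is necessary, as in [8]. The choice $T=I$, $\vartheta=0$, $x_0=1$ requires $\prod(1-\beta_n)=0$. The choice $T=0$, $\vartheta=1$, $x_0=0$ gives $x_{n+1}\ge\beta_n$ and requires $\beta_n\to0$.

If $m^*=1$ and $\tau_n\equiv1$, any nonexpansive $N$ can be the marked step: take $F_i=(I-N)/(2\kappa_i)$. For $\zeta\in\mathbb T\setminus\{1\}$, choose $H_1=\mathbb C$, $T=I$, $Nx=\bar\zeta x$ and $\vartheta=1$. Then
$$\beta_n\zeta^{n+1}=\zeta^{n+1}x_{n+1}-\zeta^nx_n+\beta_n\zeta^nx_n .$$
Admissibility gives $x_n\to0$, and summation over windows gives (C3).

From now on assume (C1), and fix $\alpha\in(0,1]$ with $1-a_n\ge\alpha$ for large $n$. By Lemma 2.5, it suffices to construct trajectories (2.3) that satisfy (i) and (ii) of that lemma and do not converge to a point of $C\cap\operatorname{Fix}N$. For part (a) we must do so with $N=I$.

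**Step 9. Small weights at fixed offsets.** Suppose that, for fixed $i\ge0$ and $j\ge1$, subsets $E_r$ of a sequence of windows satisfy
$$\beta(E_r)\ge\delta>0,\qquad\sum_{s\in E_r}(a_{s-i}+a_{s+j})\le K.\tag{3.9}$$
We construct such a trajectory, with $N=I$ when $(i,j)=(0,1)$. This will prove in particular that (C2) is necessary.

Remove the at most $2K$ points with $a_{s-i}+a_{s+j}>1/2$, keep one residue class modulo $i+j+1$, decrease $\delta$, and pass to a subsequence. We may then assume that $E_r$ precedes $E_{r+1}$, that $\beta_n\le1/2$ for $n\ge\min E_1$, and that the intervals $[s-i,s+j]$, $s\in E:=\bigcup E_r$, are disjoint and consist of positive integers. Let $r(n)$ be the largest $r$ with $\min E_r-i\le n$, or $1$ if there is none.

Let $H$ have an orthonormal basis $\{e_l\}_{l\in\mathbb Z}\cup\{\xi_r\}_{r\ge1}$. If $(i,j)=(0,1)$, put $N=I$. Otherwise let $N$ be the unitary operator with $Ne_l=e_{l+1}$ and $N\xi_r=\xi_r$. Put $C=\operatorname{span}\{e_l:-i\le l\le j-2\}$. In both cases $C\cap\operatorname{Fix}N=\{0\}$. Let $u=e_0$, $x_0=0$, and
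$$\hat x_n=P_Cx_n+\|x_n-P_Cx_n\|\,g_n,\qquad g_n=\begin{cases}N^{-1}e_{-i},&n+i\in E,\\ \xi_{r(n)},&\text{otherwise.}\end{cases}$$
All coordinates remain nonnegative. Since $g_n\perp C$, condition (i) holds, and the trajectory is bounded.

Condition (ii) holds along indices with $g_n=\xi_{r(n)}$, because $\xi_r\rightharpoonup0$. Consider indices with $n+i\in E$.

- If $N\ne I$, induction shows that $x_n$ has no component along $e_l$ for $l<-i$. Hence $\|x_n-\hat x_n\|\ge\|x_n-P_Cx_n\|$.
- If $N=I$, then $\|x_n-\hat x_n\|\ge\langle x_n,g_{n-1}\rangle\ge\frac\alpha2\|x_{n-1}\|\ge\frac\alpha2(\|x_n\|-\beta_{n-1})$ for large $n$.

So (ii) holds in either case.

Put $h_n=e_{n-s-1}$ if $s-i<n\le s+j$ for some $s\in E$, and $h_n=\xi_{r(n)}$ otherwise. Let $\min E_r\le n\le\max E_r$. If $n=s-i$ or $n=s+j$ for some $s\in E_r$, then $h_n\perp C$ and $Ng_n=h_{n+1}$, so
$$\langle x_{n+1},h_{n+1}\rangle\ge(1-\beta_n)(1-a_n)\langle x_n,h_n\rangle+\beta_n\langle e_0,h_{n+1}\rangle .$$
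For the other $n$ we have $Nh_n=h_{n+1}$ and $\langle\hat x_n,h_n\rangle\ge\langle x_n,h_n\rangle$. The same inequality then holds without the factor $1-a_n$. Since $h_{s+1}=e_0$ for $s\in E$, and $1-t\ge e^{-2t}$ on $[0,1/2]$,
$$\langle x_{\max E_r+1},e_0\rangle\ge e^{-2-2K}\delta .$$
Thus $x_n\not\to0$. This completes (a).

**Step 10. A dichotomy.** Suppose that (C4) fails. There are subsets $E_r$ of a sequence of windows with $\beta(E_r)\ge3\delta>0$ and $\operatorname{cap}(E_r)\le K$. Let $E_r^g$ consist of the points of $E_r$ having both a predecessor and a successor in $E_r$ within distance $g$.

*Case A: $\limsup_r\beta(E_r^g)>0$ for some $g$.* For $s\in E_r^g$, choose $s-i$ and $s+j$ minimizing $a_n$ on the two adjacent gaps. Here $0\le i<g$ and $1\le j\le g$. By (2.2), the sum of $a_{s-i}+a_{s+j}$ over $E_r^g$ is at most $2gK$. Along a subsequence, one pair $(i,j)$ carries a fixed positive mass. So (3.9) holds with new constants, and Step 9 applies.

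*Case B: $\beta(E_r^g)\to0$ for every $g$.* The set $E_r\setminus E_r^g$ is a union of two $g$-separated sets. Hence, for every $g$, arbitrarily late windows contain $g$-separated sets of mass at least $\delta$ and capacity at most $K$. We treat this case next.

**Step 11. The construction in Case B.** Put
$$\varrho=(17+2K/\alpha+4/\alpha^2)^{-1},\qquad k_0=1.$$
For $r=1,2,\dots$, choose a new set $E_r$ as in Case B with $g=k_{r-1}$. Require $\min E_r\ge\max E_{r-1}+k_{r-1}$ if $r>1$. Take it so late that
$$1-a_n\ge\alpha,\qquad\beta_n\le\delta/2,\qquad e^2\beta_n\sqrt{r+2}\le\varrho\,2^{-r}\qquad(n\ge\min E_r).\tag{3.10}$$
Then put $k_r=\max\{2k_{r-1},\max E_r-\min E_r\}$. Define $\theta_j=j$ for $j\le1$ and $\theta_{k_r}=r+1$, and interpolate linearly. This sequence is concave, so Lemma 2.6 applies.

*The mapping.* On $H=L^2(\mathbb R)\oplus\ell^2(L^2(\mathbb R))\oplus\ell^2$, define
$$N\big(\Phi(b),(\psi_0,\psi_1,\dots),\xi\big)=\big(\Phi(b^+),(\Psi(b),\psi_0,\psi_1,\dots),\xi\big).$$
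By Lemma 2.6(i), $N$ is well defined, nonexpansive, norm preserving and positively homogeneous on this cone. Extend it to $H$ by Lemma 2.2(i). Let
$$C=\{(\phi,0,0):\phi\ge0\},\qquad u=\big(1_{D_0},0,(2^{-r})_{r\ge1}\big),\qquad x_0=\big(0,0,(2^{-r})_{r\ge1}\big).$$

The first component of $x_n$ will be $\Phi(b^n)$. We call the entry $b^n_{n-t-1}$ the height of *particle $t$*. Thus $N$ transports the particles, and the anchor step at time $t$ adds $\beta_t$ to particle $t$. For $j\le0$, the interval $D_j$ meets no other $D_i$, so adding a nonnegative multiple of $1_{D_j}$ to $\Phi(b)$ just raises $b_j$. All additions to the first component below are of this kind. The trajectory therefore stays in the cone.

*The trajectory.* We obtain $\hat x_n$ from $x_n$ by setting $\xi_r=0$ for every $r$ with $\max E_r<n$. If $\min E_r<n\le\max E_r$ for some $r$, we also make the following transfer.

Write $E_r=\{s_0<\dots<s_d\}$ and $J_l=(s_{l-1},s_l]$. For $s_0<n\le s_d+1$, put
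$$Q_n=\prod_{s_0<i<n}(1-\beta_i)^{-1}\in[1,e^2].$$
With $X_n=Q_nx_n$, $\hat X_n=Q_n\hat x_n$ and $\tilde\beta_n=Q_{n+1}\beta_n$, equation (2.3) becomes
$$X_{n+1}=N\big(a_nX_n+(1-a_n)\hat X_n\big)+\tilde\beta_nu\qquad(s_0<n\le s_d).$$
Let $R_0=2^{-r}$ and $R_l=R_{l-1}+\tilde\beta_{s_l}$. By (2.2), choose $h_n\ge0$ with
$$\sum_{J_l}h_n=\varrho R_{l-1},\qquad\sum_{J_l}a_nh_n^2=\varrho^2R_{l-1}^2\,c(J_l).$$

Let $\phi_n$ be the first component of $X_n$. Let the *reserve* $\eta_n$ consist of its second component together with its coordinate $\xi_r$. For $n\in J_l$, let $v_n$ be the height of particle $s_l$ in $X_n$, and put $h_n'=h_n/(1-a_n)$. This particle is at the negative position $n-s_l-1$.

The transfer raises the height of particle $s_l$ by $h_n'$. It also multiplies $\eta_n$ by the factor in $[0,1]$ that lowers $\|\eta_n\|^2$ by $(2v_n+h_n')h_n'$. After averaging with $X_n$, the height has grown by $h_n$. Consequently $v_n+h_n\le\varrho R_{l-1}$, and $2v_n+h_n'\le2\varrho R_{l-1}/\alpha$. The transfer is therefore possible provided that
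$$\|\eta_n\|\ge2\varrho R_{l-1}/\alpha\qquad(n\in J_l).\tag{3.11}$$

*The reserve is sufficient.* We prove (3.11) by induction on $n$, using the energy $\mathcal E_n=\|\phi_n\|^2+\|\eta_n\|^2$. The coordinate $\xi_r$ equals $2^{-r}$ up to time $s_0+1$. Thus $\mathcal E_{s_0+1}\ge\mathcal E^0+R_0^2$, where $\mathcal E^0=\|\phi_{s_0+1}\|^2$.

A transfer satisfying (3.11) preserves the energy and moves the reserve by at most $h_n'$. By (2.1), the subsequent averaging loses at most
$$2a_n(1-a_n)(h_n')^2\le2a_nh_n^2/\alpha .$$
The mapping $N$ preserves the energy. Adding $\tilde\beta_nu$ never lowers it, and at $n=s_l$ raises it by at least
$$2\varrho R_{l-1}\tilde\beta_{s_l}+\tilde\beta_{s_l}^2\ge\varrho(R_l^2-R_{l-1}^2).$$
Suppose that (3.11) holds before time $n\in J_l$, and write $R=R_{l-1}$. Summing these gains and losses gives
$$\mathcal E_n\ge\mathcal E^0+\varrho R^2-2K\varrho^2R^2/\alpha.\tag{3.12}$$

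To bound $\|\phi_n\|^2$, divide the particles of nonzero height into three groups. The square of a maximum is at most the sum of the squares, so the groups can be estimated separately.

- Particles $t\le s_0$ contribute at most $\mathcal E^0$, by Lemma 2.6(i).
- Particles $t>s_0$ outside $E_r$ have height $\tilde\beta_t$ and are supported in $[0,r+2)$. By (3.10), they contribute at most $\varrho^2R^2$.
- Particles $s_1,\dots,s_l$ have height at most $2\varrho R$. All but the last two have positions in $[k_{r-1},k_r]$, and so are supported in $[r,r+2)$. The group covers measure at most $4$ and contributes at most $16\varrho^2R^2$.

Subtracting these bounds from (3.12) yields
$$\|\eta_n\|^2\ge\big(\varrho-(17+2K/\alpha)\varrho^2\big)R^2=4\varrho^2R^2/\alpha^2,$$
which is (3.11).

*The hypotheses of Lemma 2.5.* We have $\|\hat x_n\|\le\|x_n\|$ and $\langle\hat x_n-x_n,v\rangle\ge0$ for $v\in C$. This gives (i), and it shows that $(x_n)$ is bounded.

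In the original scale all heights are uniformly bounded. A particle $t\notin\bigcup E_r$ has height at most $\beta_t$. The height of each fixed particle tends to $0$, since $\sum\beta_n=\infty$. Moreover, $\bigcup_{r\ge r_0}E_r$ is $k_{r_0-1}$-separated. So the arrays to which $N$ is applied satisfy the hypothesis of Lemma 2.6(ii).

The coordinate $\psi_i$ of $x_n$ is no larger in norm than the value of $\Psi$ produced $i+1$ steps earlier. It therefore tends to $0$. Each coordinate $\xi_r$ eventually obeys
$$\xi_r\longmapsto\beta_n2^{-r}+(1-\beta_n)a_n\xi_r$$
with $a_n\le1-\alpha$, and also tends to $0$. Hence every weak cluster point of $(x_n)$ lies in $C$, which gives (ii).

*Divergence.* For $n\notin\bigcup E_r$ we have $\langle x_{n+1},(1_{D_0},0,0)\rangle=\beta_n$, which tends to $0$. For $n=\max E_r$, the same inner product is at least
$$e^{-2}(\varrho R_{d-1}+\tilde\beta_{s_d})\ge e^{-2}\varrho R_d\ge e^{-2}\varrho\delta/2 .$$
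So $(x_n)$ does not converge weakly. Thus (C4) is necessary in (b), and the theorem is proved. ∎

**Remark 3.2.** If $\liminf a_n>0$, the sets in (C2) have bounded cardinality for large $r$, so (C1) implies (C2). The rule in [6] is
$$\epsilon<\gamma_n<2\|r_n\|^2/\|L^*r_n\|^2-\epsilon .$$
It implies (S2) when $(\gamma_n)$ is bounded, which the proof in [6] uses. Part (a) therefore contains that case.

Under the other hypotheses of [6], our argument also covers unbounded $\gamma_n$ obeying this rule. Indeed, $\Delta_n$ then controls all the fixed point and forward residuals, and $\Delta_{n+1}\ge\epsilon^2\|L^*Lp_{n+1}\|^2$. Step 3 goes through with $d_n=\Delta_n+\Delta_{n+1}$.

**Remark 3.3.** Necessity refers to the full class of mappings admitted in [6], and Lemma 2.5 produces discontinuous mappings. We do not claim necessity within the class of continuous $T_i$, or necessity in (b) for general $\tau_n$.

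## 4. Corollaries

For the anchor sequences of Wittmann and Xu, a ratio condition is enough.

**Theorem 4.1.** *Assume (S1)–(S3), (C1), $m^*\le1$ and $\beta_n=o(a_n)$. If $m^*=1$, assume also that $\sum|\beta_{n+1}-\beta_n|<\infty$ or $\beta_{n+1}/\beta_n\to1$. Then (1.1) converges strongly to $P_\Omega(\vartheta,\upsilon)$. If instead $a_n=O(\beta_n)$, the parameters are not admissible.*

*Proof.* Condition (C2) follows at once from $\beta_n=o(a_n)$. Let $m^*=1$ and put $V(J)=\sum_J|\beta_{n+1}-\beta_n|$. Either regularity assumption gives $V(W_r)\to0$, and summation by parts gives (C3).

Let $\operatorname{cap}(E_r)\le K$ and fix $g$. Consider a gap $J$ with right endpoint $s$. If $|J|>g$, then $\beta_s\le\beta(J)/g+V(J)$. If $|J|\le g$, then (2.2) gives $\beta_s\le o(1)\,g\,c(J)+V(J)$, uniformly as $r\to\infty$. Summing over the gaps, we get $\limsup\beta(E_r)\le1/g$. This proves (C4).

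If $a_n=O(\beta_n)$, windows of mass at least $1/2$ violate (C2). The corresponding example in Step 9 has all $F_i=0$, so it applies whatever the steps are. ∎

For instance, let $\beta_n=(n+2)^{-b}$ with $0<b\le1$, and let $a_n$ be comparable to $n^{-a}$. For $m^*\le1$, the parameters are admissible exactly when $a<b$.

Under the weight condition of [6], the capacity obstruction occurs only in infinite dimensions.

**Theorem 4.2.** *Assume (S1)–(S3), $\liminf a_n>0$, $m^*=1$ and $\tau_n\equiv1$. Then (1.1) converges to $P_\Omega(\vartheta,\upsilon)$ for all data with finite-dimensional $H_1,H_2$ if and only if (C1) and (C3) hold.*

*Proof.* The examples in Step 8 are finite-dimensional, which gives necessity. In the sufficiency proof, (C4) was used only to obtain $\operatorname{Av}_r\sigma_{n+j}\to0$ and (3.4). The first now follows from (3.1).

For the second, let $Z$ be the closed ball of radius $M$ about $0$, and put $Z_\infty=\bigcap_kN^k(Z)$. By compactness, $N^k(Z)\to Z_\infty$ in the Hausdorff metric and $N(Z_\infty)=Z_\infty$. A nonexpansive surjection of a compact metric space onto itself is an isometry [4, Section 1.6]. Since
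$$\|p_n-N^kp_{n-k}\|\le e_{n-1}+\dots+e_{n-k},$$
(3.3) gives $\operatorname{Av}_r\operatorname{dist}(p_{n+j},Z_\infty)\to0$ for each $j$. In the notation of Step 5,
$$|d_{n+1}-d_n|\le e_{n+i}+e_{n+j}+2\operatorname{dist}(p_{n+i},Z_\infty)+2\operatorname{dist}(p_{n+j},Z_\infty),$$
and (3.4) follows. ∎

The sufficient conditions carry over to the applications in [6, Section 4]. One operator in each space may be used with step $2/\Lambda$ if it is the $\Lambda$-Lipschitz gradient of a convex function, or with step $1-k$ if it is $I-U$ for a $k$-strict pseudocontraction $U$.

## 5. Examples

In both examples, $\alpha_n^{(i)}=(1-a_n)/m$ for $i\ge1$.

**Example 5.1.** Let $a_n=0$ for even $n$ and $a_n=1/2$ for odd $n$, a choice excluded in [6]. Since $a_n+a_{n+1}=1/2$, interior steps are admissible with every anchor sequence satisfying (C1).

On the other hand, the even indices of a window have capacity zero, and so do the odd ones. Hence (C4) fails whenever (C1) holds. With an endpoint step, no anchor sequence is admissible. This includes $\beta_n=1/(n+2)$, which satisfies (C3).

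**Example 5.2.** Let $a_n\equiv1/2$, $m^*=1$ and $\tau_n\equiv1$. For a noninteger $\omega>1$, put
$$\beta_n=\begin{cases}1/k,&n=\lfloor k^\omega\rfloor,\ k\ge2,\\2^{-n-1},&\text{otherwise.}\end{cases}$$
Condition (C1) holds. It is known that $\sum_{k\le l}\zeta^{\lfloor k^\omega\rfloor}=o(l)$ for every $\zeta\in\mathbb T\setminus\{1\}$; see [3]. Summation by parts gives (C3). By Theorem 4.2, the algorithm converges in all finite-dimensional spaces for every such $\omega$.

Suppose that $\omega<2$. If $E=\{s_0<s_1<\cdots\}$ has capacity at most $K$, the Cauchy–Schwarz inequality gives $s_l\ge s_0+l^2/(2K)$. Since $\beta_n=O(n^{-1/\omega})$ and $2/\omega>1$, we get $\beta(E)\to0$ as $s_0\to\infty$. So (C4) holds, and the algorithm converges strongly in all Hilbert spaces.

Suppose that $\omega>2$. The reciprocals of the gaps of $\{\lfloor k^\omega\rfloor\}$ are summable, while this set has infinite $\beta$-mass. Thus (C4) fails, and the construction of Step 11 applies. It gives a problem in a separable Hilbert space for which (1.1) does not converge even weakly.
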